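# On the Best Constants Relating the Spectra of Sums and Products of Orthogonal Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two subspaces, Bjørstad and Mandel obtained the spectrum of the sum of the orthogonal projections from that of a product. We determine how much of the resulting comparison remains for $n\ge3$ subspaces spanning a finite dimensional space. If the product $E$ of the complementary projections has rank $d\ge1$ and $\lambda_1$ is the smallest eigenvalue of the sum, then
$$\frac{1-\rho(E)}{\lambda_1}\le 2^d\prod_{j=1}^{\lfloor d/2\rfloor}\sin^2\frac{(j-1/n)\pi}{d}.$$
This constant is best possible for every $n$ and $d$, and it grows like $d^{1-2/n}$. The corresponding $\ell^p$ inequality, $p\ge1$, holds with a constant independent of $d$ exactly when $p<n/(n-2)$, and we find the best constant. We also find the best limiting constant for block Gauss–Seidel and Jacobi iterations on nearly singular positive definite matrices, given the limiting nullity and an upper bound on the spectrum of the sum.

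**AMS classification:** 65F10, 65N55, 15A42, 15A60.

**Keywords:** Orthogonal Projections, Schwarz Methods, Sectorial Matrices, Best Constants.

## 1. Introduction

Subspace corrections for a positive definite problem can be applied simultaneously or one after another. The first choice leads to a sum $S$ of orthogonal projections, the second to the product $E$ of their complements. For two subspaces, Bjørstad and Mandel [3] related the two spectra exactly; see also [12]. In particular, $1-\rho(E)\le2\lambda_1$, where $\rho$ is the spectral radius and $\lambda_1=\lambda_{\min}(S)$. On the smallest eigenvalues, parallelism thus costs at most a factor of two.

For more subspaces, the known comparisons mostly concern the norm of $E$. Griebel and Oswald [5] and Badea, Grivaux and Müller [1] estimate the sequential method by spectral information on $S$, Oswald [11] gives worst case examples in this direction, and Xu and Zikatanov [14] give an identity for $\|E\|$. In the direction studied here, one has
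$$\lambda_1\ge\frac{1-\|E\|}{1+\|E\|}$$
for any number of subspaces. See Kwon [7, Corollary 3.1], who traces this inequality to quantum union bounds. So the factor two persists for the norm. The asymptotic rate, however, is the spectral radius, and the theory of [3] is a statement about eigenvalues.

We find the exact replacement for the factor two in terms of the number of subspaces and the rank $d$ of $E$. For three subspaces it is $3$ when $d=2$, it is $2+\sqrt3$ when $d=4$, and it is about $2.34\,d^{1/3}$ for large $d$. One family of triangular Toeplitz matrices shows that all our constants are best possible. The constants are approached as $\rho(E)\to1$.

Section 2 fixes the notation. In Section 3, we solve two extremal problems for matrices with numerical range in a sector. Section 4 contains the bounds for projections and the examples. In Section 5, we treat block relaxation and take the largest eigenvalue of $S$ into account.

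## 2. Additive and multiplicative algorithms

Let $H=V_1+\dots+V_n$ be a finite dimensional Hilbert space, with inner product linear in the first argument. Real spaces are complexified when necessary. Let $P_j$ be the orthogonal projection onto $V_j$, and put
$$S=\sum_{j=1}^nP_j,\qquad E=(I-P_n)\cdots(I-P_1).$$
The additive method multiplies the error by $I-S$, or by a damped version of it, and the multiplicative method multiplies it by $E$.

Since the subspaces span $H$, the operator $S$ is positive definite and $\|E\|<1$. Denote the eigenvalues of $S$ by $\lambda_1\le\lambda_2\le\cdots$. If $E$ has rank $d$, let $\mu_1,\dots,\mu_d$ be the eigenvalues of $E$ on its range, counted with algebraic multiplicity.

For $n=2$, the eigenvalues of $S$ below one are $1-\sqrt{\mu_j}$; cf. [3, Section 4]. Hence
$$1-\rho(E)\le2\lambda_1,\qquad \sum_{k=1}^d\lambda_k^{-p}\le2^p\sum_{j=1}^d|1-\mu_j|^{-p}\quad(p\ge1).\tag{2.1}$$
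To extend (2.1), we associate with an angle $0<\beta<\pi/2$ the exponent $\alpha=1-2\beta/\pi$ and the constants
$$C(\beta,d)=2^d\prod_{j=1}^{\lfloor d/2\rfloor}\sin^2\frac{j\pi-\beta}{d},\qquad
M(\beta,p)=\frac{(2\sin\beta)^p}{\cos(\pi\alpha p/2)}\quad(1\le p<1/\alpha).\tag{2.2}$$
The angle for $n$ subspaces will be $\pi/n$. At $\beta=\pi/2$, the formulas reduce to the constants $2$ and $2^p$ of (2.1).

## 3. The spectra of sectorial matrices

Write $\operatorname{Re}K=(K+K^*)/2$ and $\operatorname{Im}K=(K-K^*)/(2i)$. Fix $0<\beta<\pi/2$, and let $\mathcal K_\beta$ be the class of square matrices such that
$$|\operatorname{Im}(Kx,x)|\le\cot\beta\,\operatorname{Re}(Kx,x)\qquad\text{for all }x.$$
Equivalently, both matrices $\operatorname{Re}(e^{\pm i\beta}K)$ are positive semidefinite.

The connection between the angle of a sector and the size of singular values is classical for Volterra operators [4]. We need an exact finite dimensional statement. Throughout, $m=\lfloor d/2\rfloor$, and
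$$I_j=\Big[\frac{(j-1)\pi+\beta}{d},\ \frac{j\pi-\beta}{d}\Big],\qquad j=1,\dots,d.$$
These are disjoint subintervals of $(0,\pi)$.

**THEOREM 3.1.** *If $K\in\mathcal K_\beta$ and $\operatorname{Re}K$ has rank at most $d$, then*
$$\|2\operatorname{Re}K\|\le C(\beta,d)\max_{\kappa\in\sigma(K)}\operatorname{Re}\kappa .$$

*Proof.* The semidefinite matrices $\operatorname{Re}(e^{\pm i\beta}K)$ add up to $2\cos\beta\operatorname{Re}K$. A null vector of $\operatorname{Re}K$ is therefore annihilated by both, and hence by $K$ and $K^*$. After removing or adding a zero block, we may assume that $K$ has order $d$. By Schur's theorem, we may take $K$ lower triangular.

Fix a unit vector $x$ and put
$$q_k=\operatorname{Re}\sum_{l-j=k}\bar x_lK_{lj}x_j,\qquad q(s)=\sum_{k=0}^{d-1}q_ke^{2iks}.$$
Then $q(0)=\operatorname{Re}(Kx,x)$ and $0\le q_0\le\max\operatorname{Re}\kappa$. With $x(s)_j=e^{-2ijs}x_j$, we have
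$$2q(s)=(Kx(s),x(s))+\overline{(Kx(-s),x(-s))}.$$
Consequently, $\operatorname{Re}(e^{\pm i\beta}q(s))\ge0$ for real $s$.

Now consider
$$F(s)=\operatorname{Re}\big(e^{-ids}q(s)\big)=\sum_{k=0}^{d-1}q_k\cos\big((d-2k)s\big).$$
This is a polynomial in $\cos s$ of degree at most $d$. It has the parity of $d$, and its coefficient of $\cos^ds$ is $2^{d-1}q_0$. At $s=(j\pi\pm\beta)/d$,
$$(-1)^jF(s)=\operatorname{Re}\big(e^{\mp i\beta}q(s)\big)\ge0,$$
so $F$ has a zero $t_j$ in each $I_j$.

If $q_0=0$, it follows that $F=0$. Otherwise the numbers $\cos t_j$ are all the roots of the polynomial, and parity gives $t_{d+1-j}=\pi-t_j$. Thus
$$2\operatorname{Re}(Kx,x)=2F(0)=2^dq_0\prod_{j=1}^d(1-\cos t_j)=2^dq_0\prod_{j=1}^m\sin^2t_j .$$
It remains to note that $0<t_j\le(j\pi-\beta)/d<\pi/2$ for $j\le m$. ∎

Equality requires the first $m$ zeros to be the right endpoints of their intervals, which tells us how to construct an extremal matrix. We verify the construction with generalized circulants, a device used for triangular truncation by Mathias [10]. Let $J$ be the $d\times d$ direct sum of $m$ blocks $\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and, if $d$ is odd, one scalar zero. Put
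$$s_l=\frac{l\pi-\beta}{d},\qquad
\varphi(z)=(1+z)^{d-2m}\prod_{l=1}^m(z^2-2z\cos2s_l+1)=\sum_{k=0}^d\varphi_kz^k .$$

**LEMMA 3.2.** *There is a real invertible matrix $Z$ such that*
$$K_*=\tfrac12Z^T(I+\cot\beta\,J)Z\tag{3.1}$$
*belongs to $\mathcal K_\beta$ and has only the eigenvalue one. The eigenvalues of $Z^TZ=2\operatorname{Re}K_*$ are*
$$a_j=|\varphi(e^{2\pi ij/d})|,\qquad j=0,\dots,d-1,$$
*and the largest is $a_0=C(\beta,d)$.*

*Proof.* We have $\varphi_0=1$ and $\varphi_k=\varphi_{d-k}$. Let $K_*$ be the lower triangular Toeplitz matrix with first column $(\varphi_0,\dots,\varphi_{d-1})^T$. For $v=(z^{-l})_{l=0}^{d-1}$,
$$(K_*v)_l=z^{-l}\sum_{k=0}^l\varphi_kz^k,\qquad (K_*^Tv)_l=z^{-l-d}\sum_{k=l+1}^d\varphi_kz^k .$$
If $z^d=e^{-2i\gamma}$, then $v$ is thus an eigenvector of $e^{i\gamma}K_*+e^{-i\gamma}K_*^T$ with eigenvalue $e^{i\gamma}\varphi(z)$. The $d$ choices of $z$ give a basis. Hence the eigenvalues are
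$$(-1)^j\,\Phi\Big(\frac{j\pi-\gamma}{d}\Big),\qquad j=1,\dots,d,\tag{3.2}$$
where
$$\Phi(s)=e^{-ids}\varphi(e^{2is})=(2\cos s)^{d-2m}\prod_{l=1}^m(2\cos2s-2\cos2s_l).$$

We have $\Phi(0)=C(\beta,d)>0$, and $\Phi$ has exactly $d$ zeros in $[0,\pi]$, all simple. They are the right endpoints of the first $m$ intervals $I_j$, the left endpoints of the last $m$, and the midpoint of $I_{m+1}$ if $d$ is odd. For $0\le\gamma\le\beta$, the numbers (3.2) are therefore positive, except that those with $j\le m$ vanish when $\gamma=\beta$.

Taking $\gamma=0$, we see that $K_*+K_*^T$ is positive definite with eigenvalues $a_j$. Let $W$ be its positive square root, and write $K_*=\frac12W(I+N)W$ with $N$ real and skew-symmetric. Taking $\gamma=\beta$, we see that $\cos\beta\,I+i\sin\beta\,N$ has nullity $m$. So $N$ has the eigenvalues $\pm i\cot\beta$, each $m$ times, and one zero eigenvalue if $d$ is odd.

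It follows that $N=\cot\beta\,O^TJO$ with $O$ real orthogonal, and (3.1) holds with $Z=OW$. This form shows that $K_*\in\mathcal K_\beta$. By Theorem 3.1, no $a_j$ exceeds $a_0$. ∎

**LEMMA 3.3.** *As $d\to\infty$,*
$$C(\beta,d)\sim\frac{2\pi^{1-\alpha}}{\Gamma\big(\frac{1+\alpha}2\big)^2}\,d^{\alpha}.\tag{3.3}$$
*As $d\to\infty$ through multiples of four,*
$$\liminf\frac1d\sum_{j=0}^{d-1}a_j^p\ge
\begin{cases}M(\beta,p),&1\le p<1/\alpha,\\ \infty,&p\ge1/\alpha.\end{cases}\tag{3.4}$$

*Proof.* Put $\delta=\beta/\pi$ and $h(x)=x^{-1}\sin x$. At $\beta=0$, the expression for $C$ in (2.2) equals $2d$. Therefore
$$\frac{C(\beta,d)}{2d}=\prod_{j=1}^m\Big(1-\frac\delta j\Big)^2\ \prod_{j=1}^m\frac{h((j-\delta)\pi/d)^2}{h(j\pi/d)^2}.$$
The first product is asymptotic to $m^{-2\delta}\Gamma(1-\delta)^{-2}$. The logarithm of the second tends to $-2\delta\int_0^{\pi/2}(\log h)'\,dx=2\delta\log(\pi/2)$. This proves (3.3).

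For $d=2m$, the formula for $\Phi$ gives
$$a_j=\prod_{l=1}^m4\Big|\sin\frac{(j-l+\delta)\pi}{d}\,\sin\frac{(j+l-\delta)\pi}{d}\Big| .$$
Cancelling common factors, we obtain
$$\frac{a_{j+1}}{a_j}=\frac{\tan((j+\delta)\pi/d)}{\tan((j+1-\delta)\pi/d)},\qquad 0\le j<m.$$
If $4$ divides $d$, then also
$$a_{d/4}=\prod_{k=0}^{d-1}2\sin\frac{(k+\delta)\pi}d=2\sin\beta .$$
For $j\pi/d$ in a compact subset of $(0,\pi/2)$,
$$\log\frac{a_{j+1}}{a_j}=-\frac{\alpha\pi}{d}\,(\log\tan)'\Big(\frac{j\pi}d\Big)+O(d^{-2}).$$
Summing from $d/4$, we find that $a_j\to2\sin\beta\,\cot^\alpha x$ whenever $j\pi/d\to x\in(0,\pi/2)$. Since $a_{d-j}=a_j$, Fatou's lemma bounds the lower limit in (3.4) from below by
$$(2\sin\beta)^p\,\frac2\pi\int_0^{\pi/2}\cot^{\alpha p}x\,dx,$$
which is the right hand side of (3.4). ∎

The next bound involves all eigenvalues. We use a theorem of Heinävaara [6], applied to the function $t_+^p=\max(t,0)^p$: *for Hermitian matrices $X,Y$ and $p>0$, there is a positive measure $\nu$ on $\mathbf R^2$ such that*
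$$\operatorname{tr}(xX+yY)_+^p=\int(x\xi+y\eta)_+^p\,d\nu(\xi,\eta)\qquad\text{for all real }x,y.\tag{3.5}$$
This reduces the problem to the scalar estimate familiar from the Kolmogorov–Smirnov theorem on analytic functions with positive real part.

**THEOREM 3.4.** *Let $K\in\mathcal K_\beta$ have positive definite real part and eigenvalues $\kappa_j$. If $1\le p<1/\alpha$, then*
$$\operatorname{tr}(2\operatorname{Re}K)^p\le M(\beta,p)\sum_j|\kappa_j|^p .$$

*Proof.* Take $X=\operatorname{Re}K$ and $Y=\operatorname{Im}K$ in (3.5), and discard any mass at the origin. The left hand side vanishes at $(x,y)=(-1,\pm\tan\beta)$. Hence $\nu$ is carried by the sector $|\eta|\le\xi\cot\beta$, $\xi>0$, and
$$\operatorname{tr}(X+yY)^p=\int(\xi+y\eta)^p\,d\nu$$
for real $y$ with $|y|<\tan\beta$.

With principal powers, both sides are holomorphic in the strip $|\operatorname{Re}y|<\tan\beta$. Indeed, $X+yY$ has positive definite real part there, and the integrand is bounded in modulus by the integrable function $(1+|y|\cot\beta)^p\xi^p$. So the identity holds at $y=i$.

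Let $\psi=\arg(\xi+i\eta)$, so that $|\psi|\le\pi\alpha/2$. The function $\cos(p\psi)/\cos^p\psi$ is positive and nonincreasing on $[0,\pi\alpha/2]$, because its logarithmic derivative is $p(\tan\psi-\tan p\psi)$. Consequently,
$$\sum_j|\kappa_j|^p\ge\operatorname{Re}\operatorname{tr}K^p=\int\xi^p\,\frac{\cos p\psi}{\cos^p\psi}\,d\nu\ge\frac{\cos(\pi\alpha p/2)}{\sin^p\beta}\operatorname{tr}X^p.\qquad∎$$

## 4. The case of $n$ subspaces

From now on, $n\ge3$. We connect $S$ and $E$ through $R=(I-E)^{-1}$. Given $w\in H$, perform one sweep starting from $Rw$:
$$e_0=Rw,\qquad u_j=P_je_{j-1},\qquad e_j=e_{j-1}-u_j,\qquad j=1,\dots,n.$$
Then $\sum u_j=e_0-e_n=w$ and $\|e_0\|^2-\|e_n\|^2=\sum\|u_j\|^2$. Hence
$$2\operatorname{Re}(Rw,w)=\|w\|^2+\sum_{j=1}^n\|u_j\|^2.\tag{4.1}$$

Let $U$ be the range of $E$. Both $U$ and $V_n^\perp\supset U$ are invariant under $R$. The restriction $K=R|_U$ has the eigenvalues $(1-\mu_j)^{-1}$. The first step of the next proof is the argument of Lions [9]; cf. [3, Theorem 3.2].

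**LEMMA 4.1.** *We have*
$$I+S^{-1}\le2\operatorname{Re}R,\tag{4.2}$$
*with equality if the subspaces are linearly independent. For $1\le k\le\dim U$, the $k$th largest eigenvalue of $2\operatorname{Re}K$ is at least $1/\lambda_k$.*

*Proof.* With $v=S^{-1}w$,
$$(v,w)=\sum_j(P_jv,u_j)\le(Sv,v)^{1/2}\Big(\sum_j\|u_j\|^2\Big)^{1/2}.$$
So $(S^{-1}w,w)\le\sum\|u_j\|^2$, and (4.1) gives (4.2). For independent subspaces, uniqueness of the decomposition of $w$ forces $u_j=P_jv$, and equality holds.

If $w\perp U$, then $(Rw,w)=(w+ERw,w)=\|w\|^2$. By (4.2), the compression of $S^{-1}$ to $U^\perp$ is at most $I$, while its compression to $U$ is at most $2\operatorname{Re}K-I$. The two terms in
$$S^{-1}=S^{-1/2}P_{U^\perp}S^{-1/2}+S^{-1/2}P_US^{-1/2}$$
have the same nonzero eigenvalues as these two compressions. The minimax principle gives the last assertion. ∎

Numerical ranges of products of projections are known to lie in regions with a corner at one; see [2] and, for the exact region, [13]. The following identity gives the form of this fact that we need. Put $\omega=e^{2\pi i/n}$ and $c_k=\cot(k\pi/n)$.

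**LEMMA 4.2.** *If $w\in V_n^\perp$ and $y_k=\sum_{j=1}^n\omega^{jk}u_j-w$, then*
$$2(Rw,w)=\frac1n\sum_{k=1}^{n-1}(1+ic_k)\|y_k\|^2.\tag{4.3}$$
*In particular, $K\in\mathcal K_{\pi/n}$.*

*Proof.* Extend $f_j=e_j$, $0\le j<n$, with period $n$. The difference $f_{j-1}-f_j$ equals $u_j$ for $1\le j<n$, and $u_n-w$ for $j=n$. We have $e_j\perp u_j$, and also $e_0=e_n+w\perp u_n$. Therefore
$$(Rw,w)=-\sum_{j=1}^n(f_j,f_{j-1}-f_j).$$
If $\hat f_k=\sum_j\omega^{jk}f_j$, then the transform of the differences is $(\omega^k-1)\hat f_k=y_k$. Parseval's identity gives
$$(Rw,w)=\frac1n\sum_{k=1}^{n-1}\frac{\|y_k\|^2}{1-\omega^k}.$$
Finally, $2/(1-\omega^k)=1+ic_k$ and $|c_k|\le\cot(\pi/n)$. ∎

We can now state the extension of (2.1).

**THEOREM 4.3.** *Let $n\ge3$ subspaces span the finite dimensional space $H$, and let $E$ have rank $d\ge1$. Then*
$$1-\rho(E)\le C(\pi/n,d)\,\lambda_1,\tag{4.4}$$
*and, for $1\le p<n/(n-2)$,*
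$$\sum_{k=1}^d\lambda_k^{-p}\le M(\pi/n,p)\sum_{j=1}^d|1-\mu_j|^{-p}.\tag{4.5}$$

*Proof.* By Lemma 4.2 and (4.2), Theorems 3.1 and 3.4 apply to $K$ with $\beta=\pi/n$. Combine them with Lemma 4.1, and use $\operatorname{Re}\,(1-\mu_j)^{-1}\le(1-\rho(E))^{-1}$. ∎

**THEOREM 4.4.** *Let $n\ge3$.*

*(i) For every $d\ge1$, the constant in (4.4) is best possible, already for $H=\mathbf R^{2d}$.*

*(ii) For $1\le p<n/(n-2)$, the constant in (4.5) is the smallest one valid for all $d$. For $p\ge n/(n-2)$, no finite constant is valid for all $d$.*

*Proof.* Take $Z$ from Lemma 3.2 with $\beta=\pi/n$, and put $Y=Z^{-1}$. We define block diagonal $d\times d$ matrices $Q$, $\Pi_j$ and $B_j$. On the first $2m$ coordinates, let
$$Q=\cos\frac{2\pi}n\,I+\sin\frac{2\pi}n\,J,\qquad \Pi_j=I,\qquad B_j=Q^{-j}.$$
If $d$ is odd, then on the last coordinate let
$$Q=-1,\qquad \Pi_1=\Pi_n=1,\qquad B_n=-B_1=\sqrt{n/2},$$
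and $\Pi_j=B_j=0$ for $1<j<n$. In either case,
$$\sum_jB_j^TB_j=nI,\qquad (I-Q)^{-1}=\tfrac12(I+\cot\beta\,J),\qquad Y(I-Q)Y^T=K_*^{-1}.$$

For $\varepsilon>0$, define subspaces of $\mathbf R^d\times\mathbf R^d$ by
$$V_j=\{(-\varepsilon YB_j^Tv,\ v):\ v=\Pi_jv\},\qquad
V_j^\perp=\{(x,y):\ \Pi_jy=\varepsilon B_jY^Tx\}.$$
We follow the vector $(x,\varepsilon B_nY^Tx)\in V_n^\perp$ through one sweep. Step $j$ adds $(-\varepsilon YB_j^Tv_j,v_j)$ to the current vector $(x',y')$, where
$$(I+\varepsilon^2B_jY^TYB_j^T)\,v_j=\varepsilon B_jY^Tx'-\Pi_jy'.$$
By induction, $x'=x+O(\varepsilon^2)$ throughout, and
$$v_j=\varepsilon B_j(I-Q)Y^Tx+O(\varepsilon^3).$$
Here we use $Q^{-j}-Q^{-(j-1)}=B_j(I-Q)$ and $Q^{-n}=I$ on the first $2m$ coordinates. On the remaining coordinate, if any, only steps $1$ and $n$ act, and $B_1-B_n=2B_1$, $B_n-B_1=2B_n$.

Adding the corrections, we find that $E$ acts on $V_n^\perp$, in the coordinate $x$, as
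$$I-n\varepsilon^2K_*^{-1}+O(\varepsilon^4).$$
For small $\varepsilon$, the rank of $E$ is therefore $d$. Since $\sigma(K_*)=\{1\}$,
$$\mu_j=1-n\varepsilon^2(1+o(1)),\qquad j=1,\dots,d.\tag{4.6}$$
In particular, one is not an eigenvalue of $E$, so the subspaces span $\mathbf R^{2d}$.

Because $(x,\varepsilon B_jY^Tx)\in V_j^\perp$, we have $\|P_j(x,0)\|\le\varepsilon\|B_jY^Tx\|$. Thus
$$\sum_j\|P_j(x,0)\|^2\le n\varepsilon^2\big((Z^TZ)^{-1}x,x\big).$$
By the minimax principle, $n\varepsilon^2/\lambda_k$ is at least the $k$th largest of the numbers $a_j$. Together with (4.6), this gives
$$\liminf_{\varepsilon\to0}\frac{1-\rho(E)}{\lambda_1}\ge C(\pi/n,d),\qquad
\liminf_{\varepsilon\to0}\frac{\sum_{k=1}^d\lambda_k^{-p}}{\sum_{j=1}^d|1-\mu_j|^{-p}}\ge\frac1d\sum_{j=0}^{d-1}a_j^p .$$
The first inequality proves (i). The second and (3.4) prove (ii). ∎

By (3.3), the best constant in (4.4) is asymptotic to
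$$\frac{2\pi^{2/n}}{\Gamma(1-1/n)^2}\,d^{1-2/n}\qquad(d\to\infty).$$
For three subspaces, the best constants in (4.5) are $2$ for $p=1$ and $6$ for $p=2$, and there is none for $p=3$.

## 5. An application to block relaxation

The examples above use linearly dependent subspaces, and they place no restriction on $\lambda_{\max}(S)$. In domain decomposition, this eigenvalue is often much smaller than $n$. We now require independence and prescribe a bound $\lambda_{\max}(S)\le b$.

Let $A=D+L+L^T$ be a real positive definite matrix with $n\times n$ blocks, where $D$ is block diagonal and $L$ is strictly lower block triangular. The coordinate subspaces, with the inner product defined by $A$, give
$$S=D^{-1}A,\qquad E=I-(D+L)^{-1}A.$$
So $I-S$ and $E$ are the block Jacobi and Gauss–Seidel matrices. We consider nearly singular problems, as in [8]. In this section, $d$ is the nullity of the limiting matrix.

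For $n/(n-1)<b\le n$, put $r=\lceil n/b\rceil$ and define $\beta=\beta(n,b)$ by
$$\cot\beta=c_r+\frac bn\sum_{k=1}^{r-1}(c_k-c_r).\tag{5.1}$$
Since the $c_k$ decrease, the right hand side is the maximum of $\frac1n\sum_{k=1}^{n-1}g_kc_k$ subject to $0\le g_k\le b$ and $\sum g_k=n$. The constant vector satisfies the inequalities strictly and gives the value zero, so the maximum is positive. Hence $\pi/n\le\beta<\pi/2$, and $\beta(n,n)=\pi/n$.

**THEOREM 5.1.** *Let $n\ge3$, $d\ge1$ and $n/(n-1)<b\le n$. Suppose that positive definite matrices $A_\varepsilon$, with a common partition into $n\times n$ blocks, converge to a matrix with nullity $d$ and nonsingular diagonal blocks. If $\lambda_{\max}(S_\varepsilon)\le b$, then*
$$\limsup_{\varepsilon\to0}\frac{1-\rho(E_\varepsilon)}{\lambda_1(S_\varepsilon)}\le C(\beta(n,b),d).\tag{5.2}$$
*For every such $n$, $b$ and $d$, the constant is best possible.*

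*Proof.* We omit the index $\varepsilon$ where possible. Let $w\in V_n^\perp$ and $s=2\operatorname{Re}(Rw,w)$. The summation map $V_1\times\dots\times V_n\to H$ has squared norm $\lambda_{\max}(S)$. By (4.1), we therefore have $\|y_k\|\le\sqrt{bs}+\|w\|$ and $\|w\|^2\le s$, so
$$\|y_k\|^2\le bs+3\sqrt{bs}\,\|w\|.$$
By (4.3), $s=\frac1n\sum\|y_k\|^2$ and
$$2\operatorname{Im}(Rw,w)\le c_rs+\frac1n\sum_{k<r}(c_k-c_r)\|y_k\|^2 .$$
Replacing $k$ by $n-k$ gives a similar estimate with the opposite sign. Thus, with $c$ depending only on $n$ and $b$,
$$2|\operatorname{Im}(Rw,w)|\le s\cot\beta+c\sqrt s\,\|w\|.\tag{5.3}$$

Let $T_\varepsilon$ represent $R|_{V_n^\perp}$ in an orthonormal basis, and put $t_\varepsilon=\|2\operatorname{Re}T_\varepsilon\|$. Since $\lambda_1\to0$, (4.2) shows that $E\ne0$ for small $\varepsilon$. Lemma 4.1 then gives $t_\varepsilon\ge1/\lambda_1\to\infty$. By (5.3), the matrices $T_\varepsilon/t_\varepsilon$ are bounded. Choose a sequence that realizes the upper limit in (5.2) and along which they converge, say to $T$. Then $\|2\operatorname{Re}T\|=1$, and $T\in\mathcal K_\beta$ by (5.3).

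Equality holds in (4.2), and $\lambda_{d+1}$ stays away from zero. By interlacing, $\operatorname{Re}T$ has rank at most $d$. Theorem 3.1 now gives
$$1\le C(\beta,d)\,\rho(T)=C(\beta,d)\lim\frac{\rho(T_\varepsilon)}{t_\varepsilon}\le C(\beta,d)\lim\frac{\lambda_1}{1-\rho(E)},$$
which proves (5.2).

For sharpness, choose $g_k\in(0,b)$ with $\sum g_k=n$ and $\frac1n\sum g_kc_k=\cot\beta'$, where $\beta'<\pi/2$ is as close to $\beta$ as we wish. Put
$$\gamma_l=\frac1n\sum_{k=1}^{n-1}g_k\omega^{kl},$$
and let $A_0=I+L_0+L_0^T$ have the $d\times d$ blocks
$$(A_0)_{jl}=(\operatorname{Re}\gamma_{j-l})\,I+(\operatorname{Im}\gamma_{j-l})\,J .$$

The Hermitian circulant $G=(\gamma_{j-l})$ has the eigenvalues $0,g_1,\dots,g_{n-1}$. Diagonalizing $J$ splits $A_0$ into copies of $G$, $\bar G$ and, for odd $d$, $(G+\bar G)/2$. Hence $0\le A_0<bI$, and the null space of $A_0$ is the range of the isometry $X:x\mapsto n^{-1/2}(x,\dots,x)$. From $\sum_{l=0}^{n-1}(n-l)\omega^{kl}=n/(1-\omega^k)$, we obtain
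$$X^T(I+L_0)X=\tfrac12(I+\cot\beta'\,J).$$

Take $Z$ from Lemma 3.2 for the angle $\beta'$, and set
$$A_\varepsilon=A_0+\varepsilon X(ZZ^T)^{-1}X^T.$$
These matrices are positive definite, and $\lambda_{\max}(S)<b$ for small $\varepsilon$. As $\varepsilon\to0$,
$$\varepsilon S^{-1}\to XZZ^TX^T,\qquad \varepsilon(I-E)^{-1}\to XZZ^TX^T(I+L_0).$$
The first limit gives $\varepsilon/\lambda_1\to C(\beta',d)$. The nonzero eigenvalues of the second limit are those of $Z^TX^T(I+L_0)XZ=K_*$. So $d$ eigenvalues of $E$ equal $1-\varepsilon(1+o(1))$.

It remains to control the other eigenvalues $\mu$. The determinant $\det(I-E)=\det A_\varepsilon/\det D_\varepsilon$ is asymptotic to a positive multiple of $\varepsilon^d$, and $|1-\mu|\le2$. These eigenvalues therefore stay away from one. Applying (4.2) to an eigenvector gives $1-|\mu|^2\ge|1-\mu|^2/b$, so they also stay away from the unit circle. Consequently $1-\rho(E)\sim\varepsilon$, and the ratio in (5.2) tends to $C(\beta',d)$. Let $\beta'\to\beta$. ∎

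For two independent subspaces, [3, Corollary 4.7] states that $\rho(E)=\rho(I-S)^2$. With more subspaces, the exponent has no upper bound, even when the Jacobi rate is determined by $\lambda_1$.

**COROLLARY 5.2.** *Let $n\ge3$, $d\ge1$ and $0<q<C(\beta(n,2),d)$. There is a real positive definite matrix with $n\times n$ blocks of order $d$ for which*
$$\rho(I-S)=1-\lambda_1<1,\qquad \rho(E)<\rho(I-S)^q.$$

*Proof.* Use the examples above with $b=2$ and $C(\beta',d)>q$. Then $\lambda_{\max}(S)$ tends to a limit below two, while $\lambda_1\to0$. Thus $\rho(I-S)=1-\lambda_1$ for small $\varepsilon$, and $\log\rho(E)/\log\rho(I-S)\to C(\beta',d)$. ∎

For three blocks, $\cot\beta(3,2)=1/(3\sqrt3)$. By (3.3), the constant in Corollary 5.2 grows like $d^\alpha$ with $\alpha=\frac2\pi\arctan\frac1{3\sqrt3}\approx0.121$, compared with $\alpha=1/3$ when the largest eigenvalue is unrestricted. Our examples are algebraic, and we do not claim that the constants are approached by discretizations of any particular elliptic problem.
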